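\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dv}{div}
\newcommand{\yy}{\langle y\rangle}

\begin{document}
\title{Surveillance of Faster Maneuvering Targets\\ by a Sparse Team of Slower Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uninterrupted surveillance of faster, freely maneuvering targets is considered. All agents have simple motion in $\mathbb{R}^n$, $n\ge2$. The targets have unit speed. The observers have speed $\alpha\in(0,1)$ and range $R$, see the targets' motion as it occurs, and choose their own initial positions. Surveillance for a time $T$ takes on the order of $(T/R)^n$ stationary observers. For one target, a mirror guidance law is shown to need only $O((T/R)^{1+(n-1)\kappa})$ observers, where $\kappa=(1-\alpha)/(1+\alpha)$; the planar exponent is $2/(1+\alpha)$. This exponent is exactly the least one among steady formations, and no strategy lowers it by more than $1-\kappa$. For $k$ targets that start in a cube of side $2T$, a vanishing fraction of the stationary team suffices if and only if $k=o((T/R)^{n-1})$. The method also lowers the upper bound for the Bollob\'as--Leader covering game on the $m\times m$ grid from $O(m^{1.999})$ to $O(m^{1.416})$; the known lower bound is $\Omega(m^{1.357})$.
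\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{eeping} a moving target within sensor range is among the oldest problems of naval and aerial operations research. Koopman studied search and screening with range-limited sensors~\cite{koopman}. Lewin and Breakwell used the theory of differential games~\cite{isaacs} to find how long a fast, turn-limited observer can hold contact with an agile evader~\cite{lewin}.

When the target is the faster agent, every contact is temporary. Weintraub, Von Moll, Garcia, Casbeer, and Pachter solved the engagement between one slower observer and a fixed-course target~\cite{weintraub}. They found that contact lasts at most $2R/(1-\alpha)$, and they proposed three extensions: three dimensions, a maneuvering target, and additional observers. Games with two observers have since been studied by Braun \emph{et al.}\ for a turn-limited target~\cite{braun}, and solved by Rubio and Ruiz for simple motion~\cite{rubio}. For a long mission the main question is the size of the team. By~\cite{weintraub}, a number of observers proportional to $T/R$ is necessary. A number proportional to $(T/R)^n$ covers every point that the target can reach.

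The closest work on this question concerns graphs. In the spy game, slow guards must stay near a fast spy, and a superlinear number of them is needed on the $m\times m$ grid~\cite{spy}. Cohen, Mc~Inerney, Nisse, and P\'erennes gave a subquadratic upper bound for \emph{divisible} guards~\cite{lp}. Bollob\'as and Leader asked whether $o(m^2)$ indivisible pursuers can stay on top of a robber of speed two. Gillott answered with an upper bound of $O(m^{1.999})$ and a lower bound of $\Omega(m^{1.357})$. For the $n$-dimensional grid with diagonal moves, where the coordinates decouple, he placed the exponent between $n/2$ and $n/2+1$~\cite{gillott}.

This paper treats the three extensions of~\cite{weintraub} together, for every speed ratio and for any number of targets. First, the best growth rate of a density of observers that travels with one target is found exactly. It is attained by observers that fly the mirror image of the target's velocity. Second, a regrouping procedure realizes this density with indivisible observers at the cost of a constant factor. On the grid, the procedure narrows the range of the covering exponent from $[1.357,1.999]$ to $[1.357,1.416]$. Third, the number of targets at which mobility stops paying is found. Its order, $(T/R)^{n-1}$, does not depend on the speed ratio.

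Several ingredients are borrowed. A power-law density attached to the target, and the grid exponent for divisible guards, appear in~\cite{lp}. Mirror play is classical for agents of equal speed~\cite{isaacs}. The construction for many targets is modeled on the weights of Coifman and Rochberg~\cite{coifman}; it uses the boxing argument of~\cite{gustin} and the rounding of cumulative flows of~\cite{akbari}. The lower bound uses an exponential-quadratic function, as in risk-sensitive control~\cite{jacobson}.

Section~\ref{sec:problem} defines the problem. Observer strategies for one target and for many targets are constructed in Sections~\ref{sec:one} and~\ref{sec:many}, and target strategies in Section~\ref{sec:target}. The theorems are assembled in Section~\ref{sec:solution}. Section~\ref{sec:scenarios} presents three scenarios, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}
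Consider $k$ targets $z_1,\dots,z_k$ and $N$ observers $x_1,\dots,x_N$ in $\mathbb{R}^n$, $n\ge2$. Their paths are Lipschitz, with
\begin{equation}
|\dot z_j|\le1,\qquad |\dot x_i|\le\alpha,\qquad 0<\alpha<1 .
\end{equation}
The observation range is $R>0$ and the duration is $T\ge R$. The targets start in $[-T,T]^n$. The observers are then placed anywhere and follow a Borel, nonanticipating strategy: their paths up to time $t$ depend only on the targets' paths up to time $t$. A strategy \emph{succeeds} if, for all target paths,
\begin{equation}
\min_i|x_i(t)-z_j(t)|\le R\quad\text{for all } j \text{ and } t\in[0,T].
\end{equation}

\begin{definition}
$N_k(T)$ is the least $N$ for which a successful strategy exists for every initial placement of the $k$ targets.
\end{definition}

By scaling, $N_k$ depends on $T$ and $R$ only through $T/R$. Define
\begin{equation}
\kappa\triangleq\tfrac{1-\alpha}{1+\alpha},\qquad \gamma\triangleq1+(n-1)\kappa,\qquad \yy\triangleq\sqrt{1+|y|^2}.
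\end{equation}
Positive constants $c,C$ may change from line to line and never depend on $T$, $R$, $k$, or the target paths. Constants $c_n,C_n$ depend only on $n$. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{Observer Strategy - One Target}\label{sec:one}
Let $y=x-z$ be the position relative to the target. The team is first treated as a continuous medium.

\subsection{Mirror Formation}
\begin{definition}
A \emph{steady formation} is a $C^1$ density $\rho(y)\ge0$, with $\rho(0)>0$, such that for every unit heading $e$ there is a measurable field $v_e$ with $|v_e|\le\alpha$ and $\dv(\rho\,(v_e-e))=0$ in the sense of distributions.
\end{definition}

Such a density can be held fixed relative to the target on every heading, while the individual observers fall back through it.

\begin{lemma}\label{lem:mirror}
Let $\beta=(n-1)(1-\kappa)=n-\gamma$ and $\eta=\kappa/4$. There are a smooth density $\rho>0$ and a smooth matrix field $A$ such that
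\begin{gather}
\dv(\rho\,(Ae-e))=0\quad\text{for all } e\in\mathbb{R}^n,\label{eq:F1}\\
\|A(y)\|\le\alpha-c\yy^{-\eta},\label{eq:F2}\\
\rho\asymp\yy^{-\beta},\qquad |DA|+|\nabla\rho|/\rho\le C/\yy,\label{eq:F3}
\end{gather}
where $\|A\|$ is the operator norm. In particular, $\rho$ is a steady formation and $\int_{|y|\le L}\rho\asymp L^\gamma$ for $L\ge1$.
\end{lemma}

\begin{proof}
Put $r=|y|$, $u=y/r$, $a(r)=\alpha(1-\yy^{-\eta})$, and
\begin{align}
A(y)e&=a(r)\,\big(e-2(e\cdot u)u\big),\label{eq:law}\\
\rho(y)&=\frac{1}{1+a(r)}\exp\left(-\int_0^r\frac{2(n-1)a(s)}{(1+a(s))\,s}\,ds\right).
\end{align}
Both are smooth, because $a(r)/r^2$ is a smooth function of $r^2$. The map \eqref{eq:law} is $a$ times a reflection, which gives \eqref{eq:F2}. Since $e-Ae=(1-a)e+2a(e\cdot u)u$,
\[
\dv(\rho\,(e-Ae))=(e\cdot u)\Big[\big((1+a)\rho\big)'+\tfrac{2(n-1)a\rho}{r}\Big]=0 .
\]
Finally, $2(n-1)a/(1+a)=\beta+O(r^{-\eta})$, so $\rho\asymp\yy^{-\beta}$. The derivative bounds follow by differentiation.
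\end{proof}

Under \eqref{eq:law} with $e=\dot z$, an observer reflects the target's velocity in the perpendicular bisector of the line of sight and flies the result at reduced speed. No steady formation has a smaller growth exponent.

\begin{lemma}\label{lem:optimal}
Every steady formation satisfies $\int_{|y|\le L}\rho\ge c_\rho L^{\gamma}$ for $L\ge1$, with some $c_\rho>0$.
\end{lemma}

\begin{proof}
For every unit $e$ and every test function $\chi$,
\[
\textstyle\int\rho\,e\cdot\nabla\chi=\int\rho\,v_e\cdot\nabla\chi\le\alpha\int\rho\,|\nabla\chi| .
\]
The inequality between the outer terms survives averaging $\rho$ over rotations, so assume $\rho=\rho(r)$. Let $\chi$ tend to the indicator of the ball that has the segment from $0$ to $se$ as a diameter. With $\nu$ the outer normal, the integral of $(\alpha+e\cdot\nu)\rho$ over its boundary is nonnegative. A boundary point at bearing $\omega$ from $e$ has $r=s\cos\omega$ and $e\cdot\nu=\cos2\omega$. Hence
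\[
G(s)\triangleq\int_0^{\pi/2}\!(\alpha+\cos2\omega)\rho(s\cos\omega)(\sin\omega\cos\omega)^{n-2}d\omega\ge0 .
\]
Let $H(s)=\int_0^{\pi/2}\rho(s\cos\omega)\sin^n\omega\cos^{n-2}\omega\,d\omega$. Integration by parts gives
\[
sH'=(n-1)\int_0^{\pi/2}\!\rho(s\cos\omega)(\sin\omega\cos\omega)^{n-2}\cos2\omega\,d\omega .
\]
With $\beta=2\alpha(n-1)/(1+\alpha)$, it follows that $sH'+\beta H=\frac{n-1}{1+\alpha}G\ge0$. Therefore $P(s)/s^{\gamma-1}$ is nondecreasing, where
\[
P(s)\triangleq s^{n-1}H(s)=\int_0^s\rho\,r^{n-2}(1-r^2/s^2)^{\frac{n-1}{2}}dr>0 .
\]
For a small fixed $\delta>0$,
\[
\int_0^{\delta L}\!\rho\,r^{n-2}dr\le2^nP(2\delta L)\le2^n(2\delta)^{\gamma-1}P(L)\le\tfrac12P(L).
\]
Thus $\int_{\delta L}^L\rho\,r^{n-1}dr\ge\frac12\delta LP(L)\ge\frac12\delta P(1)L^\gamma$.
\end{proof}

\subsection{Indivisible Observers}
If finitely many observers followed \eqref{eq:law} indefinitely, the maneuvers of the target could shear the team and open a gap. The observers are therefore regrouped, at intervals proportional to their distance from the target. A weak inward drift pays for the rounding errors.

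\begin{lemma}\label{lem:squads}
Let speeds be measured in any fixed norm $\|\cdot\|$. Suppose that smooth $\rho>0$ and $A$ satisfy \eqref{eq:F1}--\eqref{eq:F3}, where $\beta,\eta\ge0$, $\beta+\eta<n-1$, and $\beta+(n+1)\eta\le n$. Then $N_1(T)\le C(T/R)^{n-\beta}$.
\end{lemma}

\begin{proof}
Take $R=1$. A small constant $\varepsilon\le1/8$ and then a large constant $M$ are chosen below. Until the final count, the other constants are independent of both.

\emph{1) Flow.} Let $b(y)=\delta y\yy^{-1-\beta-\eta}/\rho(y)$ and consider
\begin{equation}\label{eq:flow}
\dot y=w(y,t)\triangleq A(y)\dot z-b(y)-\dot z .
\end{equation}
For a small fixed $\delta>0$, \eqref{eq:F2} and \eqref{eq:F3} give
\begin{equation}\label{eq:slack}
\|A\dot z-b\|\le\alpha-c\yy^{-\eta},\qquad|D_yw|\le C/\yy .
\end{equation}
By \eqref{eq:F1}, $\dv(\rho w)\le-\delta(n-1-\beta-\eta)\yy^{-1-\beta-\eta}$, so
\begin{equation}\label{eq:compress}
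\dv(\rho w)\le-c\yy^{-1-\eta}\rho .
\end{equation}
Define the mass $\mu(S)=M\int_S\rho$. By Liouville's formula, the mass of a set carried by the flow changes at the rate $M\int_S\dv(\rho w)\le0$. Since $w$ is bounded, there is a $\tau>0$ such that no coordinate changes by more than $2^j/16$ in time $\tau_j=2^j\tau$.

\emph{2) Squads.} Let $B_j=[-2^j,2^j)^n$ for $j\ge0$, and $B_{-1}=\emptyset$. Tile $B_j\setminus B_{j-1}$ by half-open dyadic cubes, called \emph{cells of level $j$}. Their side $h_j$ is the largest power of two not exceeding $\varepsilon2^{j(1-\eta)}$. Let $J\ge0$ be least with $\tau_J>T$.

A \emph{squad} has a level, a region, a pilot point, and some observers as members. The region and the pilot move with the flow. At time $0$, each cell in $B_J$ is the region of a squad of the same level, with the pilot at its center.

A time $t=i\tau\in(0,T]$ has \emph{rank} $\ell$ if $2^\ell$ is the largest power of two dividing $i$; note that $\ell<J$. At such a time all squads of level at most $\ell$ are dissolved. Let $U$ be the union of their regions. For each cell $Q$ that meets $U$, a squad is formed with region $Q\cap U$ and pilot at the center of $Q$. Its level is the smaller of $\ell$ and the level of $Q$. A squad is \emph{full} if its initial region is a whole cell, and \emph{partial} otherwise. The regions always partition the image of $B_J$ under the flow. A squad of level $j$ is formed at a multiple of $\tau_j$ and is dissolved $\tau_j$ later, unless the game has ended.

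\emph{3) Geometry.} It is shown by induction on time that, at rank $\ell$,
\begin{equation}\label{eq:U}
\tfrac34B_\ell\subset U\subset\tfrac98B_\ell .
\end{equation}
By the earlier instances of \eqref{eq:U}, a squad of level $j$ was formed in a cell of level $j$ or $j+1$, and the latter only at a time of rank $j$. A squad of level $\ell$ that is now dissolved was formed at $t-\tau_\ell$, which is zero or has rank above $\ell$. Hence every dissolved squad was formed inside $B_\ell$, and the second inclusion follows. A squad of level $j>\ell$ was formed outside $B_{j-1}$ and still misses $\frac34B_{j-1}\supset\frac34B_\ell$. Since the image of $B_J$ contains $\frac34B_J$, the first inclusion follows.

A partial squad formed at rank $\ell$ has level $\ell$, because $B_{\ell-1}\subset U$. It is dissolved at a time of rank at least $\ell+1$, with its region inside $\frac54B_\ell$. Every cell that it then meets lies in $\frac32B_\ell=\frac34B_{\ell+1}$. By \eqref{eq:U}, \emph{a dissolving partial squad meets only cells in which full squads are formed.}

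While a squad of level $j$ exists, $\yy\asymp2^j$ on the image of its cell. By \eqref{eq:slack} and Gronwall's inequality, that image has diameter at most $Ch_j$. It meets only cells of side comparable to $h_j$, and hence at most $D$ cells, for a constant integer $D\ge1$.

\emph{4) Staffing.} A squad formed with region $S_0$ is given $\lceil\mu(S_0)\rceil$ members if it is full, and $D$ more if it is partial. A squad that dissolves with region $S$ sends $\lceil\mu(S\cap Q)\rceil$ members to the new squad of each cell $Q$ meeting $S$, and $D$ more if that new squad is partial. Every new squad thus receives at least its quota. Observers left over simply stop.

These transfers are affordable. A partial squad sends at most $\mu(S)+D\le\mu(S_0)+D$ members, by Step 3. A full squad sends at most $\mu(S)+D+D^2$. If its level is $j$, then \eqref{eq:compress} gives
\begin{align*}
\mu(S_0)-\mu(S)&\ge c\,2^{-j\eta}\mu(S_0)\\
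&\ge cM\varepsilon^n2^{j(n-\beta-(n+1)\eta)}\ge cM\varepsilon^n .
\end{align*}
Choose $M$ so that this is at least $D+D^2$ and every cell has mass at least one.

\emph{5) Motion.} Initially all members are at their pilots. A member of a level-$j$ squad with pilot $p(t)$ flies the velocity $A(p)\dot z-b(p)$, plus the constant vector that brings it to the pilot in time $\tau_j$. It therefore joins each new squad from the pilot of the old one, at distance at most $Ch_j$ from the new pilot. The added vector has norm at most $Ch_j/\tau_j\le C\varepsilon2^{-j\eta}$. For small $\varepsilon$, \eqref{eq:slack} shows that the speed is at most $\alpha$. No future information is used.

At each time the point $y=0$ lies in the region of some squad, whose level satisfies $2^j\asymp1$. That squad has a member, and its members are within $C\varepsilon\le1$ of the target. The number of observers is at most $2\mu(B_J)\le CT^{n-\beta}$.
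\end{proof}

\subsection{Maximum Norm}
The grid calls for a different formation.

\begin{lemma}\label{lem:max}
Let $n=2$, let speeds be measured in the maximum norm, and let $0<\beta<\log_2(1+\alpha)$. Then $N_1(T)\le C(T/R)^{2-\beta}$.
\end{lemma}

\begin{proof}
Put $a=2^\beta-1<\alpha$, $p=1-\beta$, and $\rho_0=(|y_1|+|y_2|)^{-\beta}$. Define
\[
p\,\psi=\begin{cases}(1-a)(y_1-y_2)^p,&y_1\ge0\ge y_2,\\ 2y_1^p-(1+a)(y_1+y_2)^p,&y_1\ge y_2\ge0.\end{cases}
\]
The formulas agree on $y_2=0$, and the second vanishes on $y_1=y_2$. Hence $\psi$ extends continuously to the plane by $\psi(-y_2,-y_1)=\psi(y_1,y_2)=-\psi(y_2,y_1)$. The field $F=(-\partial_2\psi,\partial_1\psi)$ is locally integrable and divergence free. In the two sectors, $F/\rho_0$ equals
\[
(1-a,\,1-a)\quad\text{and}\quad\big(1+a,\;2(1+y_2/y_1)^\beta-1-a\big).
\]
All of these components lie in $[1-a,1+a]$, and the symmetries only exchange them. Assign $F$ to $e=(1,1)$, assign its reflection to $e=(1,-1)$, and extend linearly in $e$. This gives divergence-free fields with
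\begin{equation}\label{eq:maxflux}
\|F_e-\rho_0e\|_\infty\le a\rho_0\|e\|_\infty .
\end{equation}

Average $\rho_0(Oy)$ and $O^{-1}F_e(Oy)$ over small rotations $O$, with a smooth weight. The results are homogeneous of degree $-\beta$ and smooth away from $0$. The fields remain divergence free, and \eqref{eq:maxflux} holds with $a$ replaced by a constant less than $\alpha$. Convolution with a smooth, compactly supported probability density preserves these last two properties. It yields smooth $\rho\asymp\yy^{-\beta}$ and $\tilde F_e$, with first derivatives $O(\yy^{-1-\beta})$. Lemma~\ref{lem:squads} now applies with $Ae=e-\tilde F_e/\rho$ and $\eta=0$.
\end{proof}

\section{Observer Strategy - Many Targets}\label{sec:many}
One mirror formation per target saves nothing once $k$ reaches $(T/R)^{(n-1)(1-\kappa)}$. Beyond that number, the targets must share observers. The strategy below raises the density of observers wherever targets gather, slowly enough that the increase can be supplied from outside.

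In Lemmas~\ref{lem:layer} and~\ref{lem:demand}, the unit of length is such that $k\le T^{n-1}$. Dyadic cubes $Q$ are half-open and have side $\ell(Q)\ge1$; those of side one are called cells. The concentric dilate of $Q$ by a factor $s$ is written $sQ$. Let $\nu_t(E)$ be the number of targets in $E$ at time $t$.

\begin{definition}
The \emph{crowding} $W_t(Q)$ is the maximum of $\nu_t(3Q')/\ell(Q')^{n-1}$ over dyadic cubes $Q'\supset Q$.
\end{definition}

\begin{lemma}\label{lem:layer}
Let $\lambda\ge k/T^{n-1}$. There is a nonanticipating function $g_\lambda(x,t)\in[0,1]$, constant on cells and Lipschitz and nondecreasing in $t\in[0,T]$, such that for every dyadic cube $Q$:
\begin{enumerate}
\item[(i)] $g_\lambda=1$ on $Q$ whenever $W_t(Q)\ge7^n\lambda$;
\item[(ii)] $\int_Q\partial_tg_\lambda\le C_n\ell(Q)^{n-1}W_t(Q)/\lambda$ for almost every $t$;
\item[(iii)] $\int_{\mathbb{R}^n}g_\lambda\le C_nkT/\lambda$.
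\end{enumerate}
\end{lemma}

\begin{proof}
Regard the targets as stationary for $t<0$. Consider a dyadic cube $Q$ of side $\ell$ and an interval $I=[t_0,t_0+\ell)$, with $t_0\in\ell\mathbb{Z}$ and $t_0\ge-2T$. Suppose $\nu_{t_0}(Q)\ge\lambda\ell^{n-1}$, which forces $\ell\le T$. Then a \emph{job} $(Q,I)$ is opened at $t_0$, unless $9Q\subset9\tilde Q$ for a job $(\tilde Q,\tilde I)$ whose interval has ended by $t_0$. The targets in $Q$ at $t_0$ are the \emph{crew} of the job. As a matter of bookkeeping, each of them owes the job $\ell/4$ units of time. Each target always serves the shortest job to which it still owes time.

Every job is completed within its interval. To see this, fix a target. Its jobs have distinct dyadic intervals. For such an interval $I$, with cube $Q$, let $I^+$ be the next interval of the same length. The target stays in $5Q$ during $I^+$. Any smaller dyadic cube that contains it then has its ninefold dilate inside $9Q$. So the target has no shorter job with its interval inside $I^+$.

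It follows that the right halves of the intervals $I^+$ are pairwise disjoint. Indeed, if those of $I$ and of a shorter $I'$ met, then $I'^+$ would lie in the right half of $I^+$, and $I'\subset I^+$. Also, $I'\subset I$ implies $I'^+\subset I\cup I^+$. Summing over the jobs of the target gives
\[
\textstyle\sum_{I'\subset I}|I'|\le4|I| ,
\]
where $I$ itself is included. By induction on length, the shorter jobs served during $I$ have their intervals inside $I$. They take at most $3|I|/4$, which leaves enough time for the job of $I$.

The \emph{progress} of a job is the fraction of its crew's total debt that has been served. Let $g_\lambda(x,t)$ be the sum of the progress of all jobs with $x\in9Q$, truncated at one. A target that serves a job of side $\ell$ lies in $3Q$, and it raises this sum on $9Q$ at a rate of at most $4/(\lambda\ell^n)$. It therefore adds at most $4\cdot9^n/\lambda$ to the integral per unit time, which proves (iii).

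For (ii), let $Q$ have side $\ell$ and let $s\ge\ell$ be dyadic. A target that serves a job of side at most $s$ affecting $Q$ is within $6s$ of $Q$ in each coordinate. It lies in $3Q'$, where $Q'\supset Q$ has side $8s$, so there are at most $(8s)^{n-1}W_t(Q)$ such targets. Jobs of side at most $\ell$ thus contribute at most $C_n\ell^{n-1}W_t(Q)/\lambda$. Jobs of side $s>\ell$ contribute at most $C_n\ell^nW_t(Q)/(\lambda s)$. Summing over $s$ proves (ii).

For (i), suppose that $Q'\supset Q$ has side $\ell$ and $\nu_t(3Q')\ge7^n\lambda\ell^{n-1}$. Then $\ell\le T$. Let $t_0$ be the multiple of $\ell$ in $(t-2\ell,t-\ell]$. At $t_0$ those targets were in $7Q'$, so one of its $7^n$ dyadic cubes $Q''$ of side $\ell$ held at least $\lambda\ell^{n-1}$ of them. Either the job of $Q''$ was completed by $t$, or $9Q''$ was already covered by a completed job. In both cases $g_\lambda=1$ on $9Q''\supset Q$.
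\end{proof}

\begin{lemma}\label{lem:demand}
Let $0<\theta\le1/2$. There is a nonanticipating demand $d_t(x)\in(0,1]$, constant on cells and Lipschitz and nondecreasing in $t$, that equals one on every cell containing a target. It satisfies
\begin{gather}
\textstyle\int_Q\partial_td_t\le C_n\theta\,\ell(Q)^{n-1}\min_Qd_t,\label{eq:rate}\\
\textstyle\int_{[-8T,8T]^n}d_t\le C_nT^n(k/T^{n-1})^{\theta/2},\label{eq:total}
\end{gather}
where \eqref{eq:rate} holds for every dyadic $Q$ and almost every $t$.
\end{lemma}

\begin{proof}
Put $\lambda_i=7^{-n}4^{-i}$ and $a=1-\theta$. Let $K\ge0$ be least with $\lambda_K<k/T^{n-1}$, and define
\[
\textstyle d=a^K+\sum_{0\le i<K}\theta a^ig_{\lambda_i}.
\]
Given $Q$ and $t$, let $j$ be the least $i\ge0$ with $W_t(Q)\ge4^{-i}$, or $K$ if that is smaller. By (i), the layers with $i\ge j$ equal one on $Q$ and have stopped growing there. Hence $d_t\ge a^j$ on $Q$. A cell that contains a target has $j=0$, so its demand is one. If $j\ge1$, then $W_t(Q)<4^{1-j}$, and (ii) gives
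\[
\textstyle\int_Q\partial_td_t\le C_n\theta\,\ell(Q)^{n-1}\sum_{i<j}a^i4^{i-j}.
\]
The sum is at most $a^j$ because $4a\ge2$. This proves \eqref{eq:rate}. By (iii) and the choice of $K$, the integral in \eqref{eq:total} is at most
\[
\textstyle C_nT^na^K+C_nkT\sum_{i<K}(4a)^i\le C_nT^na^K .
\]
Finally, $a^K\le4^{-K\theta/2}\le(7^nk/T^{n-1})^{\theta/2}$.
\end{proof}

\begin{lemma}\label{lem:supply}
If $f=k(R/T)^{n-1}\le1$, then $N_k(T)\le C_nf^{c_n\alpha}(T/R)^n$.
\end{lemma}

\begin{proof}
Put $h=f^{-1/(2n-2)}$ and choose units in which $R=1/h$. Then $k/T^{n-1}=\sqrt f\le1$, and $T\ge1$. In a step of length $\Delta=2\sqrt n/\alpha$, an observer can move between any two points of cells that share a face. Apply Lemma~\ref{lem:demand} with $\theta=c_n\alpha$ and $c_n$ small. By \eqref{eq:rate} for single cells, the demand at most doubles in one step. Write $d=d_{t-\Delta}$ and $d'=d_t$. For every dyadic $Q$,
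\begin{equation}\label{eq:step}
\textstyle\int_Q(d'-d)\le C_n\theta\Delta\,\ell(Q)^{n-1}\min_Qd .
\end{equation}

Let $S$ be a finite set of cells, and let $\partial S$ be the set of cells outside $S$ that share a face with a cell of $S$. Take the maximal dyadic cubes in which $S$ has density at least $2^{-n-1}$. They are disjoint and cover $S$, and by maximality the density in each is less than $1/2$. In a cube of side $\ell$, any set of $v\le\ell^n/2$ cells shares at least $v/\ell$ faces with the rest of the cube~\cite{iso}. Each chosen cube therefore contains at least $c_n\ell^{n-1}$ cells of $\partial S$. For small $\theta\Delta$, summing \eqref{eq:step} gives $\int_S(d'-d)\le\frac12\int_{\partial S}d$, that is,
\[
\textstyle\int_S(d'-d/2)\le\int_{S\cup\partial S}d/2 .
\]
This is the condition of the supply--demand theorem~\cite{gale}. The demands $d'-d/2$ in any finite box can thus be met from supplies $d/2$ in the same or adjacent cells.

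A divisible team now plays as follows. It starts with stock $d_0$ in the box of half-side $\lceil3T\rceil+3$ and rests during the first step. During each later step $[t,t+\Delta]$, it uses the above transfer to raise the stock from at least $d_{t-\Delta}$ to at least $d_t$, in a box that is one layer of cells smaller. This rule is nonanticipating, and the box always contains the targets. A cell that a target visits during the step retains at least $d_{t-\Delta}/2\ge1/8$ throughout it. The bound $1/8$ also holds in the first step.

Let $M=8\lceil h\sqrt n\rceil^n$, and start with $\lceil Md_0\rceil+2n$ actual observers in each cell of the box. Across each face and in each direction, keep the cumulative number of observers sent equal to the integer part of $M$ times the cumulative divisible transfer. A cell then never sends more than its divisible share, and its receipts fall short by at most $2n$. So the number that stays in a cell during a step is at least $M$ times the retained stock. In particular, the transfers are feasible.

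Give each cell an ordered list of stations whose first $M/8$ entries cover it with range $R$. Arrivals take the first free stations, and departures leave the last occupied ones. Every target is then observed at all times. By \eqref{eq:total}, the team has at most
\[
C_nT^n(Mf^{\theta/4}+1)\le C_n(T/R)^n(f^{\theta/4}+h^{-n})
\]
members, and $h^{-n}\le\sqrt f$.
\end{proof}

\section{Target Strategy}\label{sec:target}
The first lower bound uses a random course that is drawn in advance. Its turns become tighter as the end approaches, and it does not react to the observers.

\begin{lemma}\label{lem:lower}
$N_1(T)\ge c\,(T/R)^{n\kappa}$.
\end{lemma}

\begin{proof}
Put $q=2/(1+\alpha)$, $\sigma_0=T/(8\sqrt n)$, and $\sigma(s)=\sigma_0e^{-s}$. The claim is trivial if $\sigma_0\le R$, so let $s_f=\ln(\sigma_0/R)>0$. With $\mathcal{B}$ a standard Brownian motion in $\mathbb{R}^n$, define
\[
d\xi=-\xi\,ds+\sqrt q\,d\mathcal{B},\qquad dZ=q\sigma\xi\,ds,
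\]
where $\xi(0)=0$ and $Z(0)=z(0)$. The target follows the curve $Z$ at unit speed and stops at $Z(s_f)$. It reaches $Z(s)$ at the time $t(s)=\int_0^sq\sigma|\xi|$.

Fix a successful strategy, continued by rest after time $T$, and consider one observer. Its position $X(s)=x(t(s))$ is adapted, and $dX=q\sigma v\,ds$ with $|v|\le\alpha|\xi|$. The scaled offset $y=(X-Z)/\sigma$ satisfies $dy=(y+qv-q\xi)\,ds$. Put $w=y-\xi$ and
\[
V=\exp\big(\tfrac{\alpha}{2}|\xi|^2-\tfrac12|w|^2\big).
\]
By It\^o's formula, the drift of $V$ divided by $V$ is
\begin{multline*}
-w\cdot(w+\xi+qv-q\xi)-(w+\alpha\xi)\cdot\xi\\
+\tfrac q2\big(|w+\alpha\xi|^2-n(1-\alpha)\big).
\end{multline*}
The terms in $w\cdot\xi$ cancel because $q(1+\alpha)=2$. What remains is
\begin{multline*}
-n\kappa-\tfrac{\alpha}{1+\alpha}\big(|w|^2+|\xi|^2\big)-q\,w\cdot v\\
\le-n\kappa-\tfrac{\alpha}{1+\alpha}\big(|w|-|\xi|\big)^2 .
\end{multline*}
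Thus $e^{n\kappa s}V$ is a nonnegative local supermartingale with $V(0)\le1$. Hence $\mathbb{E}V(s_f)\le(R/\sigma_0)^{n\kappa}$.

Since $\mathbb{E}|\xi|^2\le n$, one has $\mathbb{E}\,t(s_f)\le T/4$. By Markov's inequality, with probability at least $1/2$ both $t(s_f)\le T$ and $|\xi(s_f)|\le2\sqrt n$. On this event some observer has $|y(s_f)|\le1$, and so has $V(s_f)\ge c_n$. Summing over the observers gives $N(R/\sigma_0)^{n\kappa}\ge c_n/2$.
\end{proof}

\begin{lemma}\label{lem:abreast}
If $\ell=T/k^{1/(n-1)}\ge R$, then $N_k(T)\ge c\,(T/\ell)^nN_1(\ell)$.
\end{lemma}

\begin{proof}
Place $\lfloor T/\ell\rfloor^{n-1}$ of the targets on a square lattice of spacing $\ell$ in a coordinate hyperplane, and let them hold course along its normal at unit speed. At each of the times $i\ell$, $0\le i<\lfloor T/\ell\rfloor$, any one of them could begin an arbitrary maneuver of duration $\ell$. Only observers that are then within $3\ell$ of it can observe it during that maneuver. A successful strategy must therefore have at least $N_1(\ell)$ observers there.

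An observer is within $3\ell$ of at most $7^{n-1}$ of these targets at once. The hyperplane gains on it at a rate of at least $1-\alpha$, so it is counted at no more than $1+6/(1-\alpha)$ of the times. Double counting proves the claim.
\end{proof}

\section{Combined Solution}\label{sec:solution}
The preceding lemmas give the following results for the problem of Section~\ref{sec:problem}.

\begin{theorem}\label{thm:one}
Let $n\ge2$ and $0<\alpha<1$. There are $c,C>0$, depending only on $n$ and $\alpha$, such that for all $T\ge R$,
\begin{equation}
c\,(T/R)^{\max(1,n\kappa)}\le N_1(T)\le C\,(T/R)^{1+(n-1)\kappa}.
\end{equation}
Moreover, $1+(n-1)\kappa$ is the least exponent $p$ for which some steady formation has $\int_{|y|\le L}\rho=O(L^p)$ as $L\to\infty$.
\end{theorem}

\begin{proof}
The parameters of Lemma~\ref{lem:mirror} meet the conditions of Lemma~\ref{lem:squads}, since $\eta<(n+1)\eta\le(n-1)\kappa=n-1-\beta$. This gives the upper bound. The exponent $n\kappa$ is Lemma~\ref{lem:lower}. A fixed-course target gains on each observer at a rate of at least $1-\alpha$ along its course, so each observes it for at most $2R/(1-\alpha)$, as in~\cite{weintraub}. This gives the exponent one. The last statement follows from Lemmas~\ref{lem:mirror} and~\ref{lem:optimal}.
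\end{proof}

\begin{theorem}\label{thm:many}
Let $n\ge2$, $0<\alpha<1$, $T\ge R$, and $f=k(R/T)^{n-1}\le1$. Then
\begin{equation}
c\,f^{4\alpha}\le\frac{N_k(T)}{(T/R)^n}\le C_n\,f^{c_n\alpha},
\end{equation}
where $c>0$ depends only on $n$ and $\alpha$. Consequently, for fixed $n$ and $\alpha$ and as $T/R\to\infty$, $N_k(T)=o((T/R)^n)$ if and only if $k=o((T/R)^{n-1})$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:supply}. Lemmas~\ref{lem:lower} and~\ref{lem:abreast} bound the ratio from below by $c(R/\ell)^{n(1-\kappa)}=cf^{n(1-\kappa)/(n-1)}$, and this exponent is at most $4\alpha$. Since $N_k$ is nondecreasing in $k$, the ratio is also bounded away from zero when $f>1$.
\end{proof}

In the covering game on the $m\times m$ grid, a robber moves along at most $s$ edges per round, and then each pursuer moves along at most one. The pursuers are placed with knowledge of the robber's starting vertex. After every round, forever, one of them must share the robber's vertex.

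\begin{theorem}\label{thm:grid}
For every integer $s\ge2$ and every $\varepsilon>0$, the covering game on the $m\times m$ grid, with or without diagonal edges, is won by $O(m^{2-\log_2(1+1/s)+\varepsilon})$ pursuers.
\end{theorem}

\begin{proof}
Consider diagonal edges first. Let a round last $s$ units of time and interpolate the robber's moves linearly. Then $\alpha=1/s$ in the maximum norm, and the pursuers know the path for a round before they move.

A team from Lemma~\ref{lem:max}, with $T=2m$ and $R=1$, plays against a phantom, as in~\cite{gillott}. The phantom starts at the center of the board. In each coordinate it runs at unit speed toward the robber and copies him once they agree. It coincides with him after time $m$, so the team observes him during $[m,2m]$. Projection onto the board increases neither the observers' speeds nor their distances to the robber. The projected team can return to its initial positions in time $sm$. Thus $s+2$ teams, started at intervals of $m$, observe the robber forever. The first is regarded as having started at time $-m$ against a stationary robber.

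Each observer moves at most one unit per round in each coordinate. A lattice point that steps by $(\pm1,\pm1)$ toward the observer's new position therefore stays within distance one of it. Move the 25 pursuers of a $5\times5$ block rigidly with that point, and project them onto the board. One pursuer is then on the robber after every round.

Without diagonal edges, use the coordinates $(y_1+y_2,y_1-y_2)$. The graph distance becomes the maximum norm, the steps become $(\pm1,\pm1)$, and the board lies in a square of side $2m$. The same argument applies in that square. Each block now consists of the lattice points within distance two of its center, and the final projection is made in the original coordinates.
\end{proof}

\section{Scenarios}\label{sec:scenarios}
\subsection{Scenario A - One Target}
Table~\ref{tab:exp} lists the exponents of Theorem~\ref{thm:one}. Stationary observers have exponent $2$ in the plane and $3$ in space. At the speed ratio $0.8$ used in~\cite{weintraub}, the mirror formation has exponents $10/9$ and $11/9$, while even a fixed-course target requires exponent one. Every positive speed ratio improves on the stationary exponent.

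\begin{table}[htbp]
\centering
\caption{Exponent of $T/R$ in the size of the team}
\label{tab:exp}
\begin{tabular}{c cc cc}
 & \multicolumn{2}{c}{$n=2$} & \multicolumn{2}{c}{$n=3$}\\
$\alpha$ & Necessary & Sufficient & Necessary & Sufficient\\ \hline\hline
0.1 & 18/11 & 20/11 & 27/11 & 29/11\\
0.2 & 4/3 & 5/3 & 2 & 7/3\\
0.6 & 1 & 5/4 & 1 & 3/2\\
0.8 & 1 & 10/9 & 1 & 11/9
\end{tabular}
\end{table}

\subsection{Scenario B - Many Targets}
In the plane, about $T/R$ targets flying abreast force a fixed fraction of full coverage. By Theorem~\ref{thm:many}, a group of smaller order cannot do so, however it splits, merges, or maneuvers. For example, $(T/R)^{0.99}$ targets can all be held by $O((T/R)^{2-c\alpha})$ observers, with an absolute constant $c>0$.

\subsection{Scenario C - The Grid}
For $s=2$, the exponent in Theorem~\ref{thm:grid} is $\log_2(8/3)+\varepsilon$, and $\log_2(8/3)<1.4151$. With the lower bound of~\cite{gillott}, the number of pursuers in the Bollob\'as--Leader game lies between $\Omega(m^{1.357})$ and $O(m^{1.416})$. The case without diagonal edges gives the same upper bound for indivisible guards in the spy game with speed two, at every surveillance distance.

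\section{Conclusion}\label{sec:conclusion}
Slower observers of any positive speed can keep a faster maneuvering target in range with polynomially fewer vehicles than full coverage requires. The mirror law attains the least growth exponent of any steady formation, and regrouping realizes it with indivisible observers. For many targets, the order of the saturation threshold has been found exactly. The exact exponent over all strategies is not determined here: Theorem~\ref{thm:one} leaves a gap of at most $2\alpha/(1+\alpha)$, and Theorem~\ref{thm:many} fixes the exponent of $f$ only up to a factor depending on $n$. The constants have not been optimized. Further extensions include closing these gaps, turn-limited observers, and delayed communication.

\end{document}
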